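# THE OPTIMAL ORDER OF MODIFIED STEEPEST DESCENT METHODS FOR NONLINEAR ILL-POSED PROBLEMS UNDER RANGE INVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** George and Sabari proposed the step length $\|s_k\|^2/\|A^qs_k\|^2$ for steepest descent with a frozen derivative. We determine the best order of convergence attainable with steps of at most this size. We assume a range invariance condition with constant $C$ on a ball of radius $\rho\le1/C$, and a Hölder-type source condition with $0<\nu\le\frac12$. Replacing each step by a cycle of shorter ones gives a monotonically decreasing error of order $k^{-\kappa\nu}$, where
$$\kappa=\Big(1-q\,\frac{\pi-2\vartheta}{\pi-\vartheta}\Big)^{-1}>1,\qquad 0<q\le\tfrac12 .$$
Here $k$ counts all steps, and $\vartheta$ bounds an angle created by freezing the derivative; $\vartheta=C\rho$ is always admissible. With noisy data, the discrepancy principle with a sufficiently large constant gives the error $O(\delta^{2\nu/(2\nu+1)})$ after $O(\delta^{-2/(\kappa(2\nu+1))})$ steps. For each $\vartheta<1$, an example shows that no rule whose steps are bounded by a multiple of the largest George–Sabari step met so far has a better exponent. For $q=\frac12$ this holds for all nonnegative step lengths.

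**Key words and phrases.** nonlinear ill-posed problem; steepest descent method; frozen derivative; acceleration; discrepancy principle.

## 1. Introduction

Let $F:D(F)\subseteq X\to Y$ be a Fréchet differentiable operator between real Hilbert spaces. We wish to approximate a solution $\hat x$ of the ill-posed equation
$$F(x)=y \tag{1.1}$$
from data with $\|y-y^\delta\|\le\delta$. The case $\delta=0$ is that of exact data. Rates of convergence are usually derived from a Hölder-type source condition on the initial guess,
$$x_0-\hat x=(F'(\tilde x)^*F'(\tilde x))^\nu v,\qquad \tilde x=\hat x\ \text{ or }\ \tilde x=x_0 . \tag{1.2}$$

Hanke, Neubauer and Scherzer [10] treated Landweber iteration for $\nu\le\frac12$ and small $v$. They obtained the error $O(k^{-\nu})$ for exact data, and $O(\delta^{2\nu/(2\nu+1)})$ after $O(\delta^{-2/(2\nu+1)})$ steps for noisy data. Steepest descent was analysed in [16, 17], and with a frozen derivative in [7]. Recent results on variable step lengths [13] and on Anderson acceleration [6] give the error $O(\sqrt\delta)$ for $\nu=\frac12$.

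Put $T=F'(x_0)$ and $A=T^*T$. George and Sabari [8] considered the iteration
$$x_{k+1}=x_k+\alpha_ks_k,\qquad s_k=-T^*r_k,\qquad r_k=F(x_k)-y^\delta, \tag{1.3}$$
with $\alpha_k$ equal to
$$\hat\alpha_k=\frac{\|s_k\|^2}{\|A^qs_k\|^2}. \tag{1.4}$$
They stated the estimate $O(k^{-\nu})$ for $0<2\nu<\frac12-q$. Their inequality (2.15) passes from square summability to summability, which is not valid in general, and we do not use their estimate.

Their paper raises the question of how much a modified step length can achieve, and what part $q$ plays. We answer it for $0<q\le\frac12$ and the class of all rules with
$$0\le\alpha_k\le\Lambda\max_{j\le k}\hat\alpha_j\qquad\text{for some constant }\Lambda . \tag{1.5}$$
This class contains (1.4) and its relaxed, cyclic and retarded variants.

Let $\mathcal B\subseteq D(F)$ be a closed ball with centre $\hat x$ and radius $\rho$ that contains $x_0$. We use the following assumptions $(\mathcal A)$.

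- $(\mathcal A_0)$ $\|F'(x)\|\le1$ on $\mathcal B$. This is a scaling of (1.1).
- $(\mathcal A_1)$ $F'(x)=R(x,x')F'(x')$ and $\|R(x,x')-I\|\le C\|x-x'\|$ for $x,x'\in\mathcal B$, where $C\rho\le1$.
- $(\mathcal A_2)$ $\vartheta\in[0,1]$ is such that the numerical range of the complexification of $T^*F'(\hat x)$ lies in
$$\Sigma=\{\lambda e^{\mathrm i\varphi}:0\le\lambda\le1,\ |\varphi|\le\vartheta\}.$$

The last condition only fixes a parameter. By Lemma 2.1 it always holds with $\vartheta=C\rho$, and for linear $F$ it holds with $\vartheta=0$. Define
$$p=2-\frac{2\vartheta}\pi\in\Big(\frac43,2\Big],\qquad \frac1\kappa=1-2q\Big(1-\frac1p\Big)=1-q\,\frac{\pi-2\vartheta}{\pi-\vartheta}. \tag{1.6}$$

Let $\mu=1/200$. Let $\Phi\ge1$ and $\omega\in(0,1]$ be the absolute constants fixed in Lemmas 2.2 and 2.5. For $N=2^n$ and $0<i<N$, let $\bar i$ be obtained by reversing the $n$ binary digits of $i$, and put
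$$a_i=\begin{cases}\mu,& i\text{ odd},\\ \mu^2\big(N/\phi(\bar i)\big)^p,& i\text{ even},\end{cases}\qquad \phi(\xi)=\Phi+\xi+\int_0^\xi\frac{d\sigma}{\log(3+\sigma)} .$$
Our method runs (1.3) in cycles. If a cycle starts at $x_k$, its *order* $N$ is the largest power of two with $N^p\le\max\{2^p,\omega\hat\alpha_k\}$. It consists of the $N-1$ steps
$$\alpha_j=\min\Big\{a_{j-k+1},\ \mu\frac{\|r_j\|^2}{\|s_j\|^2}\Big\},\qquad k\le j\le k+N-2 . \tag{1.7}$$
The iteration stops at the first index $k_*\le\infty$ with $\|r_{k_*}\|\le\tau\delta$. Each step costs one evaluation of $F$ and one application of $T^*$, and $\hat\alpha_k$ is needed once per cycle. Neither $\nu$ nor $v$ is used.

Under $(\mathcal A)$ and (1.2), with $0<\nu\le\frac12$ and no smallness condition on $v$, we prove $\|x_k-\hat x\|=O(k^{-\kappa\nu})$ (Theorem 3.4). For noisy data and $\tau$ above an absolute constant, we obtain the order optimal error, and the bound on the number of steps is the $1/\kappa$-th power of Landweber's (Theorem 3.5). For $\vartheta<1$ the exponent $\kappa\nu$ is optimal in the class (1.5), and for $q=\frac12$ among all nonnegative step lengths (Theorem 4.3).

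In particular $\kappa=1/(1-q)$ when $\vartheta=0$, so $q$ interpolates between the orders of Landweber iteration and conjugate gradients. When $q=\frac12$ we have $\kappa=2-2\vartheta/\pi$, which measures the cost of freezing the derivative.

For linear equations the order $k^{-2\nu}$ is classical [9]; see [19] for step length schedules. The self-similar ordering of Chebyshev steps is due to Lebedev and Finogenov [14]. Its partial products were estimated in [1], whose splitting of index intervals we use. Cycles of unequal substeps are also known from parabolic equations [2], and exponents determined by a corner angle go back to Szegő [18].

Beyond quadratic problems, acceleration by step lengths has been studied in convex [3, 12] and nonconvex [15] optimization. Nesterov's method was applied to ill-posed problems with a locally convex residual in [11]. These results do not cover (1.3), whose direction is in general not a gradient.

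Section 2 analyses one cycle. Section 3 proves the rates for exact and noisy data. Section 4 gives the example that shows optimality.

## 2. Analysis of one cycle of method (1.7)

In Sections 2 and 3 we assume $(\mathcal A)$, $\delta\ge0$ and $\tau\ge100$. Positive absolute constants are denoted by $c,c',c_1,\dots$, and $c_\epsilon$ depends only on $\epsilon$. Write
$$e_k=x_k-\hat x,\qquad S=F'(\hat x),\qquad M=T^*S,\qquad L=ST^* .$$
For a polynomial $Q$ we have $Q(M)T^*=T^*Q(L)$ and $SQ(M)=Q(L)S$. Integrating $(\mathcal A_1)$ along a segment gives, for $x,x'\in\mathcal B$,
$$\|F(x')-F(x)-S(x'-x)\|\le\tfrac C2\big(\|x-\hat x\|+\|x'-\hat x\|\big)\|S(x'-x)\| . \tag{2.1}$$

**LEMMA 2.1.** *For $h$ in the complexification of $X$,*
$$\tfrac12\|Sh\|\le\|Th\|\le2\|Sh\|,\qquad \operatorname{Re}\langle Mh,h\rangle\ge\cos(C\rho)\|Sh\|\|Th\| . \tag{2.2}$$
*Method (1.7) is well defined and stays in $\mathcal B$, with $\|Te_k\|\le4(\|r_k\|+\delta)$. For $k<k_*$,*
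$$\mu\|r_k\|^2\le\|s_k\|\|e_k\|,\qquad \|e_{k+1}\|^2\le\|e_k\|^2-\mu\alpha_k\|r_k\|^2 . \tag{2.3}$$

*Proof.* The norm equivalence follows from $(\mathcal A_1)$. The curve $g(t)=F'(x_0+t(\hat x-x_0))h$ satisfies $\|g(t')-g(t)\|\le C\rho|t'-t|\|g(t)\|$. If $Th\neq0$, the real angle between $g(0)$ and $g(1)$ is therefore at most $n\arcsin(C\rho/n)$ for every $n\ge2$. Letting $n\to\infty$ proves (2.2).

Let $x_k\in\mathcal B$. By (2.1), $\|F(x_k)-y-Se_k\|\le\frac12\|Se_k\|$, which gives the bound on $Te_k$. If $k<k_*$, then $\delta<\|r_k\|/100$ and hence $\|Se_k\|\ge0.66\|r_k\|$. Since $\cos1-\frac12>\frac1{25}$,
$$-\langle s_k,e_k\rangle=\langle r_k,Te_k\rangle\ge\big(\tfrac1{25}\|Se_k\|-\delta\big)\|Te_k\|\ge\mu\|r_k\|^2 .$$
Thus $s_k\ne0$, and $A^qs_k\neq0$ because $s_k$ lies in the range of $T^*$. Expanding $\|e_k+\alpha_ks_k\|^2$ and using $\alpha_k\|s_k\|^2\le\mu\|r_k\|^2$ completes (2.3) and shows $x_{k+1}\in\mathcal B$. □

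The moment inequality, $\|s_k\|^2\le\|r_k\|\|Ts_k\|$ and (2.3) give, for $k<k_*$,
$$1\le\Big(\frac{\|s_k\|^2}{\|Ts_k\|^2}\Big)^{2q}\le\hat\alpha_k\le\frac{\|s_k\|^2}{\|Ts_k\|^2}\le\frac{\|r_k\|^2}{\|s_k\|^2}\le\frac{\|e_k\|}{\mu\|s_k\|}. \tag{2.4}$$
A cycle starting at $x_k$ has $\frac\omega4\hat\alpha_k\le N^p\le4\hat\alpha_k$. By (2.2) we also have
$$\|T^*w\|^2\le2\|w\|\|Lw\|\qquad(w\in Y). \tag{2.5}$$

Let $d(i)$ be the largest power of two dividing $i$. Since $\bar i\ge N/(2d(i))$, we have $a_i\le\mu d(i)^p$. Grouping indices dyadically gives
$$\sum_{0<i<l}d(i)^p\le8l^p,\qquad \sum_{0<i<N}d(i)^pi^{-\sigma}\le cN^{p-\sigma}\quad(0\le\sigma\le p-\tfrac16). \tag{2.6}$$
Once $\Phi$ is fixed, we also have $a_{N/2}\ge cN^p$. For $0\le j<k\le N$ put
$$Q_{j,k}(z)=\prod_{j<i<k}(1-a_iz).$$
Let $d_{j,k}=0$ if $j=0$, $k=N$ or $k=j+1$, and $d_{j,k}=\max_{j<i<k}d(i)$ otherwise.

**LEMMA 2.2.** *The constant $\Phi$ can be fixed so that, for $z\in\Sigma$, $\epsilon>0$ and $l=k-j$,*
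$$|Q_{0,N}(z)|\le(1+cN^p|z|)^{-2}, \tag{2.7}$$
$$|Q_{j,k}(z)|\le c_\epsilon(N/l)^\epsilon\big(1+d_{j,k}^p\,l^{-p}\big)(1+l^p|z|)^{-2}. \tag{2.8}$$

*Proof.* Let $z=|z|e^{\mathrm i\varphi}$, $u_D=D(\mu^2|z|)^{1/p}$ and $u=u_N$. In Steps 1–3 we suppose $u\ge\Phi$. The constants in Steps 1 and 2 do not depend on $\Phi$.

*Step 1: an integral.* Put $g(\sigma)=\log|1-e^{\mathrm i\varphi}\sigma^{-p}|$ and $f(\xi)=g(\phi(\xi)/u)$. Then $\log|1-a_iz|=f(\bar i)$ for even $i$. The formula $\int_0^\infty\log(1+w\sigma^{-p})\,d\sigma=\pi w^{1/p}/\sin(\pi/p)$ and the choice of $p$ give
$$\int_0^\infty g(\sigma)\,d\sigma=\frac{\pi\cos((\pi-|\varphi|)/p)}{\sin(\pi/p)}\le0 .$$
The function $g$ is positive below $\sigma_1=(2\cos\varphi)^{-1/p}<1$ and negative above it, and $g\le-c$ on $[2,3]$.

Let $\psi=0$ on $(0,\Phi)$ and $\psi=(\phi^{-1})'$ on $[\Phi,\infty)$. This function is nondecreasing. The points $\phi^{-1}(u)$ and $\phi^{-1}(2u)$ lie in $[0,2u]$ and are at least $u/2$ apart. Since $1\le\phi'\le2$ and $-\phi''(\xi)=1/((3+\xi)\log^2(3+\xi))$, we get $\psi(2u)-\psi(u)\ge c/\log^2(3+u)$. Therefore
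$$\int_0^\infty f\le u\int_0^\infty g(\sigma)\big(\psi(u\sigma)-\psi(u\sigma_1)\big)\,d\sigma\le-\frac{c'u}{\log^2(3+u)}, \tag{2.9}$$
because the middle integrand is nowhere positive.

*Step 2: dyadic intervals.* Let $D$ be a power of two and $[mD,(m+1)D]\subseteq[0,N]$. We claim that
$$\log|Q_{mD,(m+1)D}(z)|\le c\log(1+u_D)-\frac{c'u_D}{\log^2(3+u)} . \tag{2.10}$$
If $u_D\le1$, which includes $D=1$, every factor has $a_i|z|\le1$ and so has modulus at most one. Then (2.10) holds for a suitable $c$.

Let $u_D>1$ and $h=N/D$. For the even interior indices, $\bar i$ runs through $\xi_n=\xi_0+nh$, $1\le n<D/2$, with some $\xi_0\in[0,h)$. The $D/2$ odd indices contribute at most $-\mu D|z|/6$. On the other hand,
$$-\sum_{n\ge D/2}f(\xi_n)\le2\mu^2|z|\sum_{n\ge D/2}(D/n)^p\le12\mu^2D|z|\le\mu D|z|/6 .$$
So the left side of (2.10) is at most $\sum_{n\ge1}f(\xi_n)$.

The function $f$ first decreases and then increases. Compare $f(\xi_n)$ with the mean of $f$ over $[\xi_n-h,\xi_n]$ in the first part, and over $[\xi_n,\xi_n+h]$ in the second. These intervals do not overlap, and they cover $(0,\infty)$ except for a set of measure at most $2h$. Since $|1-e^{\mathrm i\varphi}\sigma^{-p}|\ge|1-\sigma^{-1}|$ and $\phi'\ge1$,
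$$-f(\xi)\le\log\big(1+u/|\xi-\phi^{-1}(u)|\big).$$
It follows that
$$\sum_{n\ge1}f(\xi_n)\le\frac1h\int_0^\infty f+\frac2h\int_0^h\log\Big(1+\frac u\xi\Big)d\xi\le\frac1h\int_0^\infty f+2\log(1+u_D)+2 .$$
With (2.9) this proves (2.10).

Now fix $\Phi$ so large that, for $D=N$ and $u\ge\Phi$, the right side of (2.10) is at most $-2\log(1+u^2)$. This gives (2.7) for $u\ge\Phi$.

*Step 3: general intervals.* Let $i^*\in[j,k]$ maximize $d$, with $d(0)=\infty$. The binary expansions of $i^*-j$ and $k-i^*$ divide $[j,k]$ into dyadic intervals whose lengths decrease away from $i^*$. Each length occurs at most twice, and one length is at least $l/4$.

For each length $D$, at most two interior division points $i\ne i^*$ have $d(i)=D$, and their factors are at most $1+4u_D^p$ in modulus. The factor of $i^*$, if present, is at most $1+d_{j,k}^p|z|$. Summing (2.10) gives
$$\log\frac{|Q_{j,k}(z)|(1+l^p|z|)^3}{1+d_{j,k}^p|z|}\le c\log^2(3+u_l)-\frac{c'u_l}{4\log^2(3N/l)\log^2(3+u_l)} .$$
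The right side is positive only if $u_l\le c\log^4(3N/l)$. Hence it is at most $\epsilon\log(N/l)+c_\epsilon$, and (2.8) follows.

*Step 4: the case $u<\Phi$.* Here all $a_i|z|\le1$, so $|1-a_iz|^2\le1-(2\cos1-1)a_i|z|$. Together with $a_{N/2}\ge cN^p$ this gives (2.7). Since $N^p|z|\le c$, it also gives (2.8). □

To pass to operators we use the theorem of Crouzeix and Palencia [4]: $\|f(M)\|\le(1+\sqrt2)\sup_\Sigma|f|$ for every rational $f$ without poles in the compact convex set $\Sigma$, which contains the numerical range of $M$.

**LEMMA 2.3.** *Let $t>0$, and let $Q(z)=\prod_i(1-\beta_iz)$, $\beta_i\ge0$, satisfy $|Q(z)|\le b(1+t|z|)^{-2}$ on $\Sigma$. Then*
$$\|Q(M)\|+\sqrt t\,\|SQ(M)\|+t\|LQ(L)\|\le cb .$$
*If also $\sum_i\beta_i\le t$, then $\|Q(L)\|\le cb$.*

*Proof.* Let $f$ be rational with $|f|\le b(1+t|z|)^{-2}$ on $\Sigma$. Then $\|M^nf(M)\|\le cbt^{-n}$ for $n=0,1,2$. By (2.2), bounded operators $W$ satisfy $\|SW\|^2\le4\|MW\|\|W\|$ and $\|WT^*\|^2\le4\|WM\|\|W\|$. Applying these inequalities in turn gives
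$$\|Sf(M)\|\le cbt^{-1/2},\qquad \|Sf(M)T^*\|\le cb/t .$$
The choice $f=Q$ proves the first assertion.

For the second, note that $b\ge1$ and take $f(z)=(Q(z)-(1+tz)^{-1})/z$. Since $|Q(z)-1|\le2t|z|$ for $t|z|\le1$, we have $|f|\le cbt(1+t|z|)^{-2}$ on $\Sigma$. Moreover
$$Q(L)=I-tS(I+tM)^{-1}T^*+Sf(M)T^* .$$
If $(I+tM)h=T^*w$, then pairing with $h$ and using (2.2) gives $t\|Sh\|\le2\|w\|$. This bounds the middle term. □

By (2.6), the whole lemma applies to $Q_{0,k}$ and to $Q_{j,N}$. By (2.7), it also applies to any product of complete cycles, with $t=\sum N^p$ and an absolute constant $b$.

The next lemma controls how perturbations accumulate within a cycle. For nonnegative $G=(G_1,\dots,G_N)$ define
$$(\mathcal KG)_k=\sum_{0<j<k}\frac{d(j)^p}{(k-j)^p}G_j,\qquad |G|=\sum_{k=1}^Nd(k)^pG_k,\qquad E_k=k^{-p}.$$

**LEMMA 2.4.** *With $\ell=c\log N\ge1$ we have $|\mathcal K^mE|\le\ell^{m+1}$ for all $m\ge0$.*

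*Proof.* Consider
$$Z_n(\sigma)=\sum_{m\ge0}\ \sum_{0=i_0<i_1<\dots<i_m<2^n}\ \prod_{l=1}^m\frac{\sigma\,d(i_l)^p}{(i_l-i_{l-1})^p}.$$
Since $p>\frac43$, there is $c_1$ with $\sum_{i\ge1}i^{-p}\le c_1$ and $\sum_{0<i<k}i^{-p}(k-i)^{-p}\le c_1k^{-p}$.

Fix the even members of a chain and sum over its odd members, for which $d=1$. Each gap between consecutive even members acquires a factor at most $(1-c_1\sigma)^{-1}$, and so does the part after the last even member. Halving the even members leaves their quotients unchanged. Hence
$$Z_n(\sigma)\le\frac1{1-c_1\sigma}\,Z_{n-1}\Big(\frac\sigma{1-c_1\sigma}\Big).$$
Since $Z_0=1$, induction gives $Z_n(\sigma)\le(1-c_1n\sigma)^{-1}$ for $c_1n\sigma<1$. Take $2^n=2N$ and $\sigma=1/(2c_1n)$. Then $1+\sigma^{m+1}|\mathcal K^mE|\le Z_n(\sigma)\le2$. □

In the following lemma only, we number the iterates of a cycle $x_1,\dots,x_N$. If the iteration stops within the cycle, the assertions concern the iterates that exist.

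**LEMMA 2.5.** *The constant $\omega$ can be fixed so that the following holds for every $\epsilon>0$, with a suitable $c_\epsilon$. Suppose $\eta:=c_\epsilon C\|e_1\|N^\epsilon\le1$. Then the steps of the cycle are exactly $a_1,a_2,\dots$, we have $\frac12\|r_1\|\le\|r_k\|\le2\|r_1\|$, and*
$$r_k=Q_{0,k}(L)r_1+w_k,\qquad \|w_k\|+d(k)^p\|Lw_k\|\le\eta b, \tag{2.11}$$
*where $b=\min\{N^{p/2}\|s_1\|,\ N^p\|Ss_1\|\}$.*

*Proof.* Suppose inductively that the first $k-1$ steps are $a_1,\dots,a_{k-1}$. Put $\eta_0=C\|e_1\|$. By (2.1) and the monotonicity of the error,
$$r_{j+1}=(I-a_jL)r_j+\zeta_j,\qquad\|\zeta_j\|\le\eta_0a_j\|Lr_j\|\qquad(j<k).$$
Thus $w_i=\sum_{0<j<i}Q_{j,i}(L)\zeta_j$ for $i\le k$. Lemmas 2.2 and 2.3 give, with $K=c'_\epsilon N^{\epsilon/3}\ge1$,
$$\|LQ_{0,j}(L)r_1\|\le K\min\{j^{-p/2}\|s_1\|,\|Ss_1\|\}\le KbE_j,$$
$$\|LQ_{j,i}(L)\|\le K\big((i-j)^{-p}+d_{j,i}^p(i-j)^{-2p}\big).$$

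Let $H_i=\|Lw_i\|$ for $i\le k$ and $H_i=0$ otherwise. The term containing $d_{j,i}$ is dominated by one term of the kernel of $\mathcal K^2$. So, componentwise,
$$H\le\eta_0K(\mathcal K+\mathcal K^2)(H+KbE).$$
Choose $c_\epsilon$ so that $13\eta_0K^2\ell^3\le\eta$. As $\mathcal K$ is nilpotent, iteration and Lemma 2.4 give
$$|H|\le Kb\ell\sum_{m\ge1}(2\eta_0K\ell^2)^m\le4\eta_0K^2\ell^3b .$$
Summing $w_{j+1}-w_j=-a_jLw_j+\zeta_j$ gives $\|w_k\|\le2|H|+\eta_0K\ell b$. This proves (2.11).

If $N=2$, the only step has length $\mu$ and $\|r_2-r_1\|\le\mu\|r_1\|$, so we are done. Let $N\ge4$. Use (2.8) with exponent $\frac12$, together with Lemma 2.3, (2.5), (2.6) and (2.11). This gives
$$\|r_k-r_1\|\le c\sum_{j<k}d(j)^p(N/j)^{1/2}j^{-p/2}\|s_1\|+b\le cN^{p/2}\|s_1\|,$$
and, if $k<N$,
$$\sqrt{a_k}\,\|s_k\|\le ck^{p/2}(N/k)^{1/2}\|s_1\|+b\le cN^{p/2}\|s_1\| .$$
These constants do not depend on $\omega$ or $\epsilon$. By (2.4), $N^{p/2}\|s_1\|\le\sqrt\omega\,\|r_1\|$. Fix $\omega$ so that $c\sqrt\omega\le\sqrt\mu/2$. Then $\|r_k-r_1\|\le\frac12\|r_1\|$ and $a_k\|s_k\|^2\le\mu\|r_k\|^2$, so the next step is $a_k$. □

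## 3. Convergence rate results of method (1.7) with exact and noisy data

Assume also (1.2) with $0<\nu\le\frac12$, and put $\gamma=1+\frac1{2\nu}\ge2$. The constants $\Gamma,\Gamma_1,\Gamma_2$ depend only on $\nu$, $\rho$ and a bound for $\|v\|$. Note that $\|r_k\|\le2\rho$ for $k<k_*$.

Cut the spectral decomposition in (1.2), and use $S^*=T^*R(\hat x,x_0)^*$ if $\tilde x=\hat x$. For each $\varepsilon>0$ this gives
$$e_0=e'+T^*w,\qquad\|e'\|\le\varepsilon,\qquad\|w\|\le\Gamma\varepsilon^{2-\gamma}. \tag{3.1}$$
Suppose $0\ne e=\Pi(M)e_0+T^*W$, where $\Pi$ is $1$ or a product of complete cycles. Then
$$\|e\|^2=\langle e,\Pi(M)e'\rangle+\langle Te,\Pi(L)w+W\rangle .$$
Taking $\varepsilon$ to be a small absolute multiple of $\|e\|$ and using Lemma 2.3, we get
$$\|e\|^2\le2\|Te\|\big(\Gamma\|e\|^{2-\gamma}+\|W\|\big). \tag{3.2}$$

We first prove a rough bound, by an argument of the kind used for greedy algorithms [5].

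**LEMMA 3.1.** *Let $\sigma_k=\sum_{j<k}\alpha_j\|r_j\|$. There is $m=m(\nu)\geq1$ such that*
$$\sigma_k+\frac1{\|r_k\|}+\frac{\|e_k\|}{\|s_k\|}\le\Gamma\|e_k\|^{-m}\qquad(k<k_*).$$

*Proof.* Fix $k$ and put $D=\Gamma\|e_k\|^{2-\gamma}$. Since $e_j=e_0-T^*\sum_{i<j}\alpha_ir_i$, (3.2) gives $\|e_j\|^2\le c\|r_j\|(D+\sigma_j)$ for $j\le k$. With (2.3) we obtain, for $j<k$,
$$\sigma_{j+1}-\sigma_j\le c\Big(1-\frac{\|e_{j+1}\|^2}{\|e_j\|^2}\Big)(D+\sigma_j).$$
Hence $D+\sigma_k\le D(\|e_0\|/\|e_k\|)^{2c}$. This bounds $\sigma_k$ and then $1/\|r_k\|$. The last term is bounded by (2.3). □

By Lemma 3.1 and (2.4), a cycle starting at $x_k$ has $N^p\le\Gamma\|e_k\|^{-m}$. With $\epsilon=1/(2m)$, its parameter in Lemma 2.5 satisfies
$$\eta\le\Gamma\|e_k\|^{1/2}. \tag{3.3}$$
Call the cycle *late* if $\|e_k\|\le\varepsilon_*$ and *early* otherwise. Here $\varepsilon_*>0$ is so small that $\eta\le1$ in late cycles. Two further smallness conditions are imposed below. They involve only $\rho$, absolute constants and the constants of Lemma 3.1 and (3.3).

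An early cycle has bounded order. Its first step has length $\mu$ and reduces $\|e\|^2$ by a fixed amount, by Lemma 3.1. So the total number $k_1$ of steps in early cycles satisfies
$$k_1+\sigma_{k_1}\le\Gamma_1 . \tag{3.4}$$
For the bound on $\sigma_{k_1}$, apply Lemma 3.1 at the start of the last early cycle.

We write $x_{(j)}$ for the starting points of successive late cycles, $N_j$ for their orders, and $h_j=N_j^p$. By (2.3) and Lemma 2.5, a completed late cycle satisfies
$$h_j\|r_{(j)}\|^2\le c\big(\|e_{(j)}\|^2-\|e_{(j+1)}\|^2\big). \tag{3.5}$$

**PROPOSITION 3.2.** *There is an absolute constant $\tau_0\ge100$ such that, for $\tau\ge\tau_0$ and all $k\le k_*$,*
$$\|e_k\|^\gamma\le\Gamma\max\{\|r_k\|,\tau\delta\}.$$

*Proof.* For $k\le k_1$ this follows from (3.2) and (3.4). For larger $k$, by Lemma 2.5 and monotonicity, it suffices to find $\lambda>0$ such that
$$\|r_{(l)}\|\ge\lambda\varepsilon_l^\gamma,\qquad\varepsilon_l:=\|e_{(l)}\|, \tag{3.6}$$
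at the start of each late cycle. Number these cycles so that $x_{(0)}=x_{k_1}$, and assume (3.6) for all $j<l$.

The error satisfies
$$e_{k+1}=(I-\alpha_kM)e_k-\alpha_kT^*(r_k-Se_k).$$
Within cycle $j$, (2.1) and Lemma 2.5 give $\|r_k-Se_k\|\le\delta+cC\varepsilon_j\|r_{(j)}\|$. By (2.6), (2.8) and Lemma 2.3,
$$\sum_{0<i<N}a_i\|Q_{i,N}(L)\|\le c\sum_{0<i<N}d(i)^p\Big(\frac N{N-i}\Big)^{1/2}\le cN^p .$$
Solving the recursion therefore gives $e_{(l)}=\Pi(M)e_0+T^*W$, where $\Pi$ is the product of the completed late cycles and
$$\|W\|\le c\Gamma_1+c\sum_{j<l}h_j\big(\delta+C\varepsilon_j\|r_{(j)}\|\big).$$

By (3.5), the induction hypothesis and $\gamma\ge2$,
$$\sum_{j<l}h_j\le\frac c{\lambda^2}\sum_{j<l}\frac{\varepsilon_j^2-\varepsilon_{j+1}^2}{\varepsilon_j^{2\gamma}}\le\frac c{\lambda^2}\,\varepsilon_l^{2-2\gamma},$$
$$\sum_{j<l}h_j\varepsilon_j\|r_{(j)}\|\le\frac c\lambda\sum_{j<l}\frac{\varepsilon_j^2-\varepsilon_{j+1}^2}{\varepsilon_j^{\gamma-1}}\le\frac{c\,\varepsilon_*}\lambda\,\varepsilon_l^{2-\gamma}.$$
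Insert these bounds in (3.2), use $\delta\le\|r_{(l)}\|/\tau$, and put $\xi=\|r_{(l)}\|/(\lambda\varepsilon_l^\gamma)$. We obtain
$$1\le c_2\,\xi\,\big(\Gamma_2\lambda+C\varepsilon_*+\xi/\tau\big),$$
where $c_2$ is absolute and $\Gamma_2$ does not depend on $\lambda$. Choose $\tau_0\ge3c_2$, $\varepsilon_*\le\rho/(3c_2)$ and $\lambda=1/(3c_2\Gamma_2)$. Then $\xi\ge1$, which is (3.6). □

It remains to count the steps. Divide the late cycles into consecutive *windows*. If a window starts at $x_k$, the next window begins with the first cycle whose starting point has $\|s\|<\frac12\|s_k\|$.

**LEMMA 3.3.** *If $\varepsilon_*$ is small enough, a window starting at $x_k$ contains at most $cU^{1/\kappa}$ steps, where $U=\|e_k\|/\|s_k\|$.*

*Proof.* Number the cycles of the window from $0$, and put
$$t_l=h_0+\dots+h_{l-1},\qquad V_l=\|s_{(l)}\|+\sqrt{t_l}\,\|Ss_{(l)}\| .$$
We show by induction that $V_l\le c_3V_0$ for every cycle of the window, with $c_3\ge2$ fixed below.

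Assume this for $j<l$. As $\|s_{(j)}\|\ge V_0/2$, the quotient $\|s_{(j)}\|^2/\|Ts_{(j)}\|^2$ is at least $t_j/(16c_3^2)$. By (2.4) it is also at least $h_j/4$. Hence
$$\frac{\|r_{(j)}\|^2}{\|s_{(j)}\|^2}\ge\frac{\|s_{(j)}\|^2}{\|Ts_{(j)}\|^2}\ge\frac{t_{j+1}}{32c_3^2}. \tag{3.7}$$
With (3.5) this yields $\frac12t_l^2\le\sum_{j<l}h_jt_{j+1}\le c\,c_3^2U^2$, that is,
$$t_l\le c\,c_3U . \tag{3.8}$$

Let $\eta=\Gamma\|e_{(0)}\|^{1/2}$, as in (3.3). By (2.11), a completed cycle gives $s_{(j+1)}=Q_{0,N_j}(M)s_{(j)}-T^*w_{(j)}$, where
$$\|w_{(j)}\|+h_j\|Lw_{(j)}\|\le\eta b_j,\qquad b_j\le\frac{2h_jV_j}{\sqrt{t_{j+1}}}.$$
Let $\Pi_j$ be the product of the cycles $j,\dots,l-1$, with $\Pi_l=1$, and put $W_j=\Pi_{j+1}(L)w_{(j)}$. Then
$$s_{(l)}=\Pi_0(M)s_{(0)}-\sum_{j<l}T^*W_j .$$
Lemma 2.3 gives $\|W_j\|\le c\eta b_j$ and
$$\|LW_j\|\le\frac{c\eta b_j}{\max\{h_j,\,t_l-t_{j+1}\}}\le\frac{2c\eta b_j}{t_l-t_j}.$$
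Using (2.5), and Lemma 2.3 for the first term, we get
$$V_l\le c_4V_0+c\,c_3\eta V_0\sum_{j<l}\frac{h_j\sqrt{t_l}}{\sqrt{t_{j+1}}\,(t_l-t_j)},$$
with an absolute $c_4\ge1$. The sum is at most
$$\sum_{j<l}h_j\Big(\frac1{t_{j+1}}+\frac1{t_l-t_j}\Big)\le2(1+\log t_l).$$
Take $c_3=2c_4$. By (3.8) and Lemma 3.1, $t_l\le\Gamma\|e_{(0)}\|^{-m}$. So $\eta(1+\log t_l)$ is as small as we please when $\varepsilon_*$ is small, and the induction closes.

Now (3.7) and (3.8) hold for every cycle of the window, and $h_j\le cU$ by (2.4). So the window is finite and $\sum_jh_j\le cU$. By (2.4) and (3.7), $h_j\ge c\,t_{j+1}^{2q}$. The number of steps is therefore at most
$$\sum_jh_j^{1/p}\le c\sum_jh_j\,t_{j+1}^{-2q(1-1/p)}\le c\int_0^{cU}t^{1/\kappa-1}\,dt\le cU^{1/\kappa}.\qquad\square$$

Let $\tau\ge\tau_0$. For $k<k_*$, Proposition 3.2 and (2.3) give $\|e_k\|\le\Gamma\|s_k\|^{\nu/(1+\nu)}$, and hence
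$$\frac{\|e_k\|}{\|s_k\|}\le\Gamma\|s_k\|^{-1/(1+\nu)}\le\Gamma\|r_k\|^{-2/(2\nu+1)} .$$
The norm of $s$ at least halves from the start of one window to the next. Using the middle expression, the bounds of Lemma 3.3 therefore sum geometrically. Together with (3.4) this proves
$$k+1\le\Gamma\Big(\min_{j\le k}\|r_j\|\Big)^{-\frac2{\kappa(2\nu+1)}}\qquad(k<k_*). \tag{3.9}$$

**THEOREM 3.4.** *Let $(\mathcal A)$ and (1.2) hold with $0<\nu\le\frac12$, let $0<q\le\frac12$, and let $\delta=0$. Then the error of method (1.7) decreases at every step, and*
$$\|x_k-\hat x\|\le\Gamma k^{-\kappa\nu}\qquad(1\le k\le k_*),$$
*with $\kappa$ as in (1.6). If $k_*<\infty$, then $x_{k_*}=\hat x$.*

*Proof.* The value of $\tau$ is irrelevant here. For $k<k_*$, (3.9) gives some $j\le k$ with $\|r_j\|\le\Gamma k^{-\kappa(\nu+1/2)}$. By (2.3) and Proposition 3.2, $\|e_k\|\le\|e_j\|\le\Gamma k^{-\kappa\nu}$. If $r_{k_*}=0$, the same proposition gives $e_{k_*}=0$. □

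**THEOREM 3.5.** *Let $(\mathcal A)$ and (1.2) hold with $0<\nu\le\frac12$, let $0<q\le\frac12$, and let $\delta>0$ and $\tau\ge\tau_0$. Then the error of method (1.7) decreases up to the stopping index, and*
$$k_*\le\Gamma(\tau\delta)^{-\frac2{\kappa(2\nu+1)}},\qquad \|x_{k_*}-\hat x\|\le\Gamma(\tau\delta)^{\frac{2\nu}{2\nu+1}} .$$

*Proof.* All residuals in (3.9) exceed $\tau\delta$, which gives the first bound. The second is Proposition 3.2 with $k=k_*$. □

**REMARK 3.6.** The proofs use $\hat\alpha_k$ only through (2.4). It may therefore be replaced by $(\|s_k\|/\|Ts_k\|)^{4q}$, which needs no fractional power of $A$. We have not computed $\Phi$, $\omega$ or $\tau_0$, and we make no claim about practical performance.

## 4. Example

We now show that the exponent $\kappa\nu$ cannot be increased. In this section $\delta=0$. Constants may depend on the fixed parameters and on the step length rule, but not on $k$. We begin with an inequality for polynomials.

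**LEMMA 4.1.** *Let $\sigma>0$ and $0<\lambda_0\le1$. Suppose $1\le a\le t$ and $ka^{1-1/p}\le t$. Let $Q(z)=\prod_{j=1}^k(1-\beta_jz)$ with $\beta_j\ge0$, and suppose that either $a=t$ or all $\beta_j\le a$. Then*
$$J:=\int_0^{\lambda_0}|Q(\lambda e^{\mathrm i\vartheta})|^2\lambda^{2\sigma-1}\,d\lambda\ge c\,t^{-2\sigma},$$
*where $c$ depends only on $\sigma$ and $\lambda_0$.*

*Proof.* We may assume $J\le1$ and $k\ge1$. Put $g(\lambda)=|Q(\lambda e^{\mathrm i\vartheta})|$. Expansion in Legendre polynomials on $[\lambda_0/2,\lambda_0]$ gives $g(\lambda)\le(c\lambda/\lambda_0)^k$ for $\lambda\ge\lambda_0$.

Let $P$ be the probability measure on $(0,\infty)$ under which $\xi=(a\lambda)^{1/p}$ has density $2/(\pi(1+\xi^2))$. Its density in $\lambda$ is at most $\min\{1,1/\xi\}/\lambda$. Apply Poisson's formula in $\operatorname{Re}\zeta>0$ to $\log|1+\beta_j\zeta^p/a|$ at $\zeta=1$. Since $p\pi/2=\pi-\vartheta$, it gives
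$$\int_0^\infty\log g\,dP=\sum_j\log(1+\beta_j/a)=:B .$$
The part of this integral over $\lambda>\lambda_0$ is at most $c_5ka^{-1/p}\le c_5t/a$.

Suppose $B\ge c_5t/a$. Then $\int_0^{\lambda_0}\log g\,dP\ge0$. Also $P((0,\lambda_0))\ge c$ and $\int|\log(a\lambda)|\,dP\le c$. Jensen's inequality yields
$$t^{2\sigma}J\ge a^{2\sigma}J\ge\int_0^{\lambda_0}g^2(a\lambda)^{2\sigma}\,dP\ge c .$$

Suppose instead $B<c_5t/a$. Under either alternative, $\sum_j\log(1+\beta_j/t)\le2aB/t\le2c_5$, so $\sum_j\beta_j\le ct$. Then $g\ge\frac12$ on an interval $(0,c'/t)$, and the assertion follows again. □

**EXAMPLE 4.2.** Fix $0\le\vartheta<\vartheta'\le1$ and $\nu_1>0$. Let $X=Y=\mathbb R\times L^2((0,1);\mathbb C)$, regarded as a real Hilbert space, and let $\lambda$ be the variable in $(0,1)$. Choose a smooth real function $\chi$ with $\chi(0)=0$, $\chi=\vartheta$ near $1$, and $\sup|\chi'|<\vartheta'$. For small $\epsilon\in(0,1)$ define
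$$F(u,h)=\tfrac12\big(u,\ \epsilon e^{\mathrm i\chi(u)}\sqrt\lambda\,h\big),\qquad x_0=0,\qquad\hat x=(1,\hat h),\qquad\hat h=\epsilon\lambda^{\nu_1-1/2},$$
and let $y=F(\hat x)$.

Then $T(u,h)=\frac12(u,\epsilon\sqrt\lambda\,h)$ and $F'(x)=U(x)T$, where
$$U(u,h)(b,g)=\big(b,\ e^{\mathrm i\chi(u)}(g+\mathrm i\epsilon\chi'(u)\,b\sqrt\lambda\,h)\big).$$
On bounded sets, $U$ differs from the orthogonal operator $\operatorname{diag}(1,e^{\mathrm i\chi(u)})$ by a term whose norm and Lipschitz constant are $O(\epsilon)$. Take $R(x,x')=U(x)U(x')^{-1}$ and $\rho=\|\hat x\|=1+O(\epsilon^2)$. For small $\epsilon$, $(\mathcal A_0)$ and $(\mathcal A_1)$ then hold with $C\rho\le\vartheta'$.

Since $M=\frac14\operatorname{diag}(1,\epsilon^2\lambda e^{\mathrm i\vartheta})$, $(\mathcal A_2)$ holds with the given $\vartheta$. The source condition (1.2) holds for every $\nu<\nu_1$.

**THEOREM 4.3.** *Apply (1.3) to Example 4.2 with exact data. Suppose either that $0<q<\frac12$ and the steps satisfy (1.5), or that $q=\frac12$ and the steps are arbitrary nonnegative numbers. If $x_k\to\hat x$, then*
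$$\liminf_{k\to\infty}k^{\kappa\nu_1}\|x_k-\hat x\|>0 .$$

*Proof.* Write $x_k=(u_k,h_k)$ and $\beta_k=\epsilon^2\alpha_k/4$. Then
$$h_{k+1}=h_k-\beta_k\lambda\big(e^{\mathrm i\chi(u_k)}h_k-e^{\mathrm i\vartheta}\hat h\big).$$
So $h_k/\hat h$ is a polynomial in $\lambda$ that vanishes at $0$. In particular $s_k\ne0$.

Choose $k_0$ so that $x_k\in\mathcal B$ and $\chi(u_k)=\vartheta$ for $k\ge k_0$. For these $k$,
$$h_k-\hat h=Q_k(\lambda e^{\mathrm i\vartheta})(h_{k_0}-\hat h),\qquad Q_k(z)=\prod_{k_0\le j<k}(1-\beta_jz).$$
Choose $\lambda_0$ so that $\frac12|\hat h|\le|h_{k_0}-\hat h|\le2|\hat h|$ on $(0,\lambda_0)$. If $q=\frac12$, Lemma 4.1 with $a=t=k^p$ and $\sigma=\nu_1$ proves the theorem.

Let $q<\frac12$. Put $t=(Kk)^\kappa$ and $a=Kt^{2q}$, with $K\ge1$ fixed below. Then $ka^{1-1/p}\le t$. For large $k$ we also have $a\le t$ and $1/t\le\lambda_0$. We show by induction that $\beta_j\le a$ for $k_0\le j<k$.

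Suppose this holds before $j$. Lemma 4.1 with $\sigma=\nu_1+\frac12$ gives $\|Te_j\|^2\ge ct^{-2\nu_1-1}$. Moreover $|Q_j(\lambda e^{\mathrm i\vartheta})|\le1$ for $\lambda\le1/t$. Splitting at $\lambda=1/t$, we get
$$\|e_j\|^2\le ct^{-2\nu_1}+ct\|Te_j\|^2\le ct\|Te_j\|^2 .$$
The inequalities $\|Te_j\|\le4\|r_j\|$ and $\mu\|r_j\|^2\le\|s_j\|\|e_j\|$ from the proof of Lemma 2.1 hold at every point of $\mathcal B$. Together with the moment inequality for $TT^*$, they give
$$\hat\alpha_j\le\Big(\frac{\|r_j\|}{\|s_j\|}\Big)^{4q}\le c\Big(\frac{\|e_j\|}{\|Te_j\|}\Big)^{4q}\le c_6t^{2q}.$$
Here $c_6$ does not depend on $K$, $j$ or $k$. Enlarge it to cover the finitely many $j<k_0$, and take $K=\max\{1,\Lambda c_6\}$. Then (1.5) gives $\beta_j\le a$, which closes the induction.

Lemma 4.1 with $\sigma=\nu_1$ now gives $\|e_k\|\ge ct^{-\nu_1}\ge ck^{-\kappa\nu_1}$. □

**REMARK 4.4.** Since $\nu_1>\nu$ may be arbitrarily close to $\nu$, the exponent in Theorem 3.4 is optimal for every $\vartheta<1$. Since $\vartheta'$ may be arbitrarily close to $\vartheta$, the exponent obtained with $\vartheta=C\rho$ is also optimal when only $C\rho$ is known.

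Method (1.7) satisfies (1.5) with $\Lambda=1$. Section 3 uses (1.2) only through (3.1), which the example satisfies with $\nu=\nu_1$ when $\nu_1<\frac12$. In that case the error of (1.7) lies between two positive multiples of $k^{-\kappa\nu_1}$.

The lower bound concerns iterations of the form (1.3). It says nothing about methods that change the search direction, such as Newton-type methods.
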